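\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed,xcolor}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\definecolor{shadecolor}{gray}{0.9}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Lo}{\mathsf{Lo}}
\newcommand{\Hi}{\mathsf{Hi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{A Super-Polylogarithmic Query Lower Bound for Deterministic\\ EF1 Division of Non-Additive Goods and Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

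\begin{abstract}
We study how many queries are needed to divide $m$ indivisible items so that the allocation is \emph{envy-free up to one item} (EF1). For a fixed number of agents, $O(\log m)$ bundle comparisons are known to suffice for additive goods and for additive chores. For three agents they suffice for arbitrary monotone goods.
Our main result shows that no polylogarithmic bound holds when non-additive goods and chores occur together. For three agents with a common \emph{doubly monotone} valuation, where the algorithm is not told which items are goods, every deterministic algorithm needs $2^{\Omega((\log m)^{1/5})}$ comparison or value queries. This holds even if $\sqrt m$ items may be removed to eliminate envy.
The same bound applies to three agents with a common monotone cost function when the bundles must have equal size. For every fixed number $n\ge3$ of agents, we prove a deterministic lower bound of $\Omega(\log^2m)$ in both settings.
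To our knowledge, these are the first superlogarithmic lower bounds for EF1 with a fixed number of agents and unrestricted bundles.
\end{abstract}

\section{Introduction}

Fair division asks how to allocate a set $M$ of $m$ items among $n$ agents. Envy cannot always be avoided when the items are indivisible, and the standard relaxation is envy-freeness up to one item (EF1)~\cite{LMMS04}. EF1 allocations exist for monotone goods~\cite{LMMS04} and for monotone chores~\cite{BSV21}. They also exist for \emph{doubly monotone} valuations, under which each agent regards each item either as a good or as a chore~\cite{ACIW22,BSV21}. The algorithms behind these results insert the items one at a time.

When a few agents share many items, one would like to ask far fewer than $m$ questions. Oh, Procaccia, and Suksompong~\cite{OPS21} studied this problem for value queries, and Bu et al.~\cite{BLLST24} for queries that only compare two bundles. Lin, Liu, Tao, and Zhou~\cite{LLTZa} developed the comparison model for chores. They asked whether a constant number of agents can be served with polylogarithmically many queries, and they computed EF1 allocations for three additive agents with $O(\log m)$ comparisons.

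For EF1, all answers so far have been positive. The same authors obtained $O(n^8\log m)$ comparisons for additive goods and for additive chores~\cite{LLTZb}. Yamagata and Sumita~\cite{YS26} obtained $O(\log m)$ comparisons for three agents with arbitrary monotone goods. The best lower bound for fixed $n$ has remained $\Omega(\log m)$, which only reflects the cost of locating a few hidden items. This leads to the following question.

\begin{shaded}\noindent\textbf{Question.} \textit{For a fixed number of agents, can EF1 be reached with polylogarithmically many queries throughout the class of doubly monotone valuations?}\end{shaded}

\subsection{Our Contributions and Techniques}

For deterministic algorithms, the answer is no. We prove our bounds for value queries. A comparison can be simulated by two value queries, so they hold for comparisons as well.

\paragraph{Three Agents via Sealing}
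Our main result needs only three agents, who all have the same valuation.

\medskip\noindent
{\bf Result 1} (Theorem~\ref{thm:main}){\bf .}
{\em Every deterministic algorithm that computes EF1 allocations for three agents with a common doubly monotone valuation, given only by queries, makes $2^{\Omega((\log m)^{1/5})}$ queries in the worst case.}
\medskip

This bound exceeds every power of $\log m$. With goods alone, the same problem takes $O(\log m)$ comparisons~\cite{YS26}. In our instances every marginal value has absolute value between $1$ and $3$, and the bound persists if $\sqrt m$ items may be removed to eliminate envy.

The difficulty is that the algorithm may query and allocate arbitrary bundles. It can tune two bundles to any chosen value by binary search, and it can reuse a tuned bundle in many allocations. Our adversary answers by a slowly varying set function that never ties the three bundles of an allocation it has seen. After each query it \emph{seals} this function. Sealing keeps the function near the queried bundles and, further away, deforms it into a function with only two values. The adversary can then start afresh.

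Each sealing increases the distance at which the next one must operate by a large factor. Repeating it directly would therefore exhaust all distances after $O(\log m)$ queries. We avoid this in two ways. First, at a much smaller distance all recent deformations look almost constant, so a single sealing at that distance can replace all of them. This works like a carry in a binary counter. Second, we show that any almost constant configuration around $q$ bundles can be sealed in $O(\log^2q)$ steps, however its values are ordered.

\paragraph{Any Fixed Number of Agents}
Direct repetition of a simpler deformation works for every $n\ge3$, with a weaker bound.

\medskip\noindent
{\bf Result 2} (Theorem~\ref{thm:general}){\bf .}
{\em For every fixed $n\ge3$, deterministic EF1 algorithms for $n$ agents with a common doubly monotone valuation need $\Omega(\log^2m)$ queries.}

\paragraph{Monotone Chores with Equal Bundle Sizes}
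Lin et al.~\cite{LLTZa,LLTZb} ask whether logarithmic query complexity extends to general monotone preferences. We do not settle this question as posed. We show that the answer is negative if all agents must receive the same number of items.

\medskip\noindent
{\bf Result 3} (Corollary~\ref{cor:balanced}){\bf .}
{\em For a common monotone cost function, deterministically finding an EF1 allocation with equal bundle sizes needs $2^{\Omega((\log m)^{1/5})}$ queries for $n=3$, and $\Omega(\log^2m)$ queries for every fixed $n\ge3$. This holds even if an envy-free allocation with equal bundle sizes is promised to exist.}

\subsection{Related Work}

\paragraph{Query Complexity for Indivisible Items}
Besides the work above, Dupr\'e la Tour and Igarashi~\cite{DI26} give a polynomial-time EF1 algorithm for additive goods with $O(n^5\log^2m)$ value queries. For identical monotone goods, $O(n\log n\log(2+m/n))$ comparisons suffice~\cite{YS26}. Logarithmic lower bounds appear in~\cite{OPS21,BLLST24,LLTZa,Fei25}. Much larger bounds are known for the stronger notion of envy-freeness up to any good~\cite{PR20,OPS21}.

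\paragraph{Query Complexity for Divisible Items}
Hollender and Rubinstein~\cite{HR23} prove polynomial lower bounds for approximately envy-free cake cutting with non-monotone valuations and \emph{connected} pieces. Connectivity confines the algorithm to a space of fixed dimension, which is not the case here. Farhadi and Hajiaghayi~\cite{FH26} rule out bounded protocols for cakes with signed additive valuations. Their instances use unbounded total variation, whereas all our marginal values are bounded.

\paragraph{Related Techniques}
The idea of an adversary that keeps pushing a solution away from the queries goes back to Hirsch, Papadimitriou, and Vavasis~\cite{HPV89}. Reconciling colorings in layers around the revealed points is inspired by the online coloring algorithm of Akbari et al.~\cite{AELMSS23}. Our recursion follows the pattern of the logarithmic method of Bentley and Saxe~\cite{BS80}. Section~\ref{sec:general} hides an item in a shrinking candidate set, as the known logarithmic lower bounds do~\cite{BLLST24,LLTZa}.

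\section{Preliminaries}

A \emph{bundle} is a subset of $M$. An \emph{allocation} $(X_1,\dots,X_n)$ is an ordered partition of $M$ into possibly empty bundles. It is \emph{balanced} if all bundles have the same size. Throughout, all agents share one valuation $v:2^M\to\mathbb R$ with $v(\emptyset)=0$.

\begin{definition}[Doubly Monotone Valuation]
An item $e$ is a \emph{good} if its marginal value $v(S\cup\{e\})-v(S)$ is nonnegative for all $S\not\ni e$. It is a \emph{chore} if this value is always nonpositive. The valuation is \emph{doubly monotone} if every item is a good or a chore. If all items are chores, then $-v$ is a \emph{monotone cost function}.
\end{definition}

\begin{definition}[EF$k$]
An allocation is EF$k$ if for all $i,j$ there is a set $Z$ of at most $k$ items with $v(X_i\setminus Z)\ge v(X_j\setminus Z)$. It is \emph{envy-free} if it is EF$0$.
\end{definition}

\begin{definition}[Query Model]
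A \emph{value query} returns $v(S)$ for a chosen bundle $S$. A \emph{comparison query} tells whether $v(S)\ge v(T)$ for two chosen bundles. The algorithm knows $n$ and $M$ and learns about $v$ only through queries.
\end{definition}

We write $\dist(S,T)=|S\triangle T|$. For a family $\cQ$ of bundles, $\cN(\cQ,r)$ is the set of bundles within distance $r$ of some member of $\cQ$. A function $f$ is \emph{$L$-Lipschitz} if $|f(S)-f(T)|\le L\dist(S,T)$ on its domain. The \emph{spread} of a list of numbers is its maximum minus its minimum. The \emph{defect} of a list of bundles is the set of items that do not lie in exactly one of them. Logarithms have base two, $n$ is fixed, and $m$ is sufficiently large.

\section{From Lipschitz Adversaries to Hard Instances}\label{sec:transfer}

In this section, we reduce our lower bounds to a game that does not mention goods or chores.

\begin{definition}[Adversary]\label{def:adv}
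An \emph{$(n,T)$-adversary} is a deterministic rule that receives $T$ bundles one at a time and answers each bundle $S$ with a number $f(S)$ before it sees the next. For every sequence of bundles, the following must hold.
\begin{enumerate}
\item[(A1)] The function $f$ is $1$-Lipschitz on the received bundles, and $|f|\le m/(2n)$.
\item[(A2)] Whenever $n$ received bundles form an allocation, their answers have spread at least $m^{0.57}$. The empty bundle may occur repeatedly in the allocation.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:transfer}
Suppose that an $(n,T)$-adversary exists with $T\le m^{0.05}$. Consider a deterministic algorithm that makes at most $T-n-1$ value queries.
\begin{enumerate}
\item[(i)] There is a doubly monotone valuation on which its output is not EF$\lfloor\sqrt m\rfloor$.
\item[(ii)] If $n$ divides $m$, there is a monotone cost function that admits a balanced envy-free allocation, but on which the output is not a balanced EF$\lfloor\sqrt m\rfloor$ allocation.
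\end{enumerate}
In both cases, all marginal values have absolute value in $[1,3]$.
\end{lemma}

\begin{proof}
Fix $\sigma\in\{-1,1\}^M$, and write $\sigma(S)=\sum_{e\in S}\sigma_e$. First give $\emptyset$ to the adversary. Then pass on each query $S$ of the algorithm and return $f(S)-f(\emptyset)+2\sigma(S)$. Finally, pass on the $n$ output bundles, and pad the sequence with copies of $\emptyset$.

Let $Q$ range over the received bundles. For every bundle $S$, let $\bar f(S)$ be the median of
\[
\max_Q\{f(Q)-\dist(S,Q)\},\qquad 0,\qquad \min_Q\{f(Q)+\dist(S,Q)\}.
\]
By (A1), $\bar f$ is a $1$-Lipschitz extension of $f$. It vanishes on bundles at distance at least $m/(2n)$ from every $Q$. The valuation
\[
v(S)=\bar f(S)-f(\emptyset)+2\sigma(S)
\]
agrees with all returned values. Every marginal value of an item $e$ lies in $[1,3]$ if $\sigma_e=1$, and in $[-3,-1]$ if $\sigma_e=-1$. Thus $v$ is doubly monotone, and an allocation whose values have spread above $3\sqrt m$ is not EF$\lfloor\sqrt m\rfloor$.

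For (i), observe that each received bundle is determined by the integers $\sigma(S)\in[-m,m]$ of the bundles $S$ before it. Over all choices of $\sigma$, at most $(2m+1)^T$ different bundles are therefore ever received. For a fixed bundle and uniformly random $\sigma$, Hoeffding's inequality gives
\[
\Pr\bigl[|\sigma(S)|\ge m^{0.55}\bigr]\le2\exp(-m^{0.1}/2)<(2m+1)^{-T}.
\]
Hence some $\sigma$ has $|\sigma(S)|<m^{0.55}$ for all these bundles. For this $\sigma$, (A2) shows that the output values have spread at least $m^{0.57}-4m^{0.55}>3\sqrt m$.

For (ii), take $\sigma_e=-1$ for all $e$. The term $2\sigma(S)$ is the same for all bundles of a balanced allocation, so a balanced output has spread at least $m^{0.57}$. It remains to find a balanced envy-free allocation. A uniformly random bundle of size $m/n$ has expected distance at least $m/n$ from any fixed bundle. By Hoeffding's inequality for sampling without replacement, this distance is below $m/(2n)$ with probability $e^{-\Omega(m)}$. So some balanced allocation has $\bar f=0$ on all its bundles, and it is envy-free.
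\end{proof}

\section{Query Complexity for Three Agents}\label{sec:three}

In this section, $n=3$ and we prove our main result.

\begin{theorem}\label{thm:main}
Every deterministic algorithm that computes an EF1 allocation for three agents with a common doubly monotone valuation makes $2^{\Omega((\log m)^{1/5})}$ value or comparison queries in the worst case. This also holds for EF$\lfloor\sqrt m\rfloor$, and when all marginal values have absolute value in $[1,3]$.
\end{theorem}

Let $R=\lfloor c(\log m)^{1/5}\rfloor$ for a small constant $c>0$. We use the parameters
\[
q=2^{R+2},\qquad K=2\log q,\qquad J=(\log q+1)(4K+1)+5,\qquad \eps=q^{-4R-4},\qquad \rho=\frac{m}{25q^3}.
\]
For $0\le k\le R$, we also set
\[
w_k=\rho\,\eps^{(J+1)k},\qquad \gamma_k=\tfrac12q^{-4k},\qquad b_k=3\cdot2^k-2.
\]
At level $k$ of the recursion, $w_k$ is a distance, $\gamma_k$ is a lower bound on spreads, and $b_k\le q$ is an upper bound on values. Note that $\eps$ is much smaller than every $\gamma_k$.

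\begin{definition}[Safety]
Three numbers are \emph{split} if one is at least $\eps$ and the other two are at most $-\eps$. They are \emph{$\gamma$-safe} if they are split or have spread at least $\gamma$. A function on bundles is \emph{$\gamma$-safe} if its values are $\gamma$-safe on every allocation whose three bundles lie in its domain.
\end{definition}

\begin{definition}[Coloring]
Let $\cP$ be a family that contains $\emptyset$ and $M$. A \emph{coloring} of $\cP$ is a map $\chi:\cN(\cP,4\rho)\to\{-1,1\}$ with two properties. Bundles at distance at most $\rho$ have the same color. Every allocation in the domain has exactly one bundle of color $1$.
\end{definition}

The allocation $(M,\emptyset,\emptyset)$ shows that $\chi(M)=1$ and $\chi(\emptyset)=-1$.

\subsection{The Recursive Adversary}

The main tool is the following lemma, which we prove in Sections~\ref{sec:clusters}--\ref{sec:realize}.

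\begin{lemma}[Sealing]\label{lem:seal}
Let $1\le k\le R$ and $H=b_{k-1}+2$. Let $\cQ$ be a family of at most $q$ bundles that contains $\emptyset$ and $M$. Suppose that $g:\cN(\cQ,\rho)\to[-b_{k-1},b_{k-1}]$ is $(3q/w_{k-1})$-Lipschitz and $\gamma_{k-1}$-safe, with $g(\emptyset)=-\eps$ and $g(M)=\eps$. Then there are a coloring $\chi$ of $\cQ$ and a function $h:\cN(\cQ,4\rho)\to[-H,H]$ such that
\begin{enumerate}
\item[(S1)] $h=g$ on $\cN(\cQ,w_k)$, and $h=H\chi$ outside $\cN(\cQ,w_{k-1}/2)$;
\item[(S2)] $\chi(S)h(S)\ge1-H$ for all $S$ in the domain;
\item[(S3)] $h$ is $(3q/w_k)$-Lipschitz and $\gamma_k$-safe.
\end{enumerate}
\end{lemma}

One application of the lemma doubles the number of queries that the adversary can answer.

\begin{proposition}\label{prop:rec}
Let $0\le k\le R$, and let $\cP$ be a family with a coloring $\chi$ and with $|\cP|+2^k\le q$. There is a deterministic rule for answering $2^k$ successive queries with the following property. If $\cQ$ consists of $\cP$ and the queried bundles, then some function $g:\cN(\cQ,\rho)\to[-b_k,b_k]$ agrees with the answers, equals $\eps\chi$ on $\cN(\cP,w_k)$, and is $(3q/w_k)$-Lipschitz and $\gamma_k$-safe.
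\end{proposition}

\begin{proof}
We use induction on $k$. Let $k=0$, and let $S$ be the query. If $S\in\cN(\cP,3\rho)$, take $g=\eps\chi$. Otherwise, take $g=\eps\chi$ on $\cN(\cP,\rho)$ and $g=1$ on $\cN(\{S\},\rho)$. In both cases we answer $g(S)$. Bundles at distance at most $\rho=w_0$ have equal values, which gives the Lipschitz bound. In the second case $|S|>3\rho$, so no two disjoint bundles lie in $\cN(\{S\},\rho)$. Hence the values of every allocation are split or have spread at least $1-\eps$.

Now let $k\ge1$. Answer the first $2^{k-1}$ queries by the rule for $k-1$. This gives a family $\cQ_1$ and a function $g_1$. Apply Lemma~\ref{lem:seal} to them to obtain a coloring $\chi'$ and a function $h$. Run the rule for $k-1$ on the remaining queries, now starting from $\cQ_1$ and $\chi'$, and let $g_2$ be its function.

Let $\varphi:\mathbb R\to\mathbb R$ be the continuous map with $\varphi(x)=Hx/\eps$ on $[-\eps,\eps]$ and slope $1$ elsewhere. Call a bundle \emph{inner} if it lies in $\cN(\cQ_1,w_{k-1})$, and \emph{outer} otherwise. Define
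\[
g(S)=\begin{cases}h(S)&\text{if $S$ is inner,}\\ \varphi(g_2(S))&\text{if $S$ is outer.}\end{cases}
\]
We answer each query $S$ of the second half with $g(S)$. This number is available at once, because it depends only on $h$ and on the answer of the second run. By (S1), $g$ agrees with the first half of the answers and equals $\eps\chi$ on $\cN(\cP,w_k)$. Also $|g|\le H+b_{k-1}=b_k$.

On inner bundles we have $g_2=\eps\chi'$. By (S1), $g$ therefore equals $\varphi\circ g_2$ everywhere outside $\cN(\cQ_1,w_{k-1}/2)$. Both $h$ and $\varphi\circ g_2$ are $(3q/w_k)$-Lipschitz, since $w_{k-1}/w_k\ge H/\eps$. Two bundles to which no single one of these formulas applies are at distance more than $w_{k-1}/2\ge w_k$, and their values differ by at most $2q$. Thus $g$ is $(3q/w_k)$-Lipschitz.

It remains to check safety. An allocation with three inner bundles is covered by (S3). An allocation with three outer bundles is covered by the safety of $g_2$, because $\varphi$ preserves splitting and does not decrease spreads. Suppose that an allocation has bundles of both kinds.
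\begin{itemize}
\item \textbf{Case 1: its $g_2$-values have spread at least $\gamma_{k-1}$.} Some bundle has $|g_2|\ge\gamma_{k-1}/2>\eps$. This bundle is outer and has $|g|\ge H+\gamma_{k-1}/2-\eps\ge H+\gamma_k$. An inner bundle has $|g|\le H$, so the spread is at least $\gamma_k$.
\item \textbf{Case 2: its $g_2$-values are split.} Both signs occur, so some inner bundle $X$ and some outer bundle $Y$ have $g_2$-values of opposite signs. Then $\chi'(X)g(Y)\le-H$, whereas $\chi'(X)g(X)\ge1-H$ by (S2). The spread is at least $1$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:rec} with $k=R$ and $\cP=\{\emptyset,M\}$. The coloring is $1$ near $M$ and $-1$ near $\emptyset$. Multiply all answers by $w_R/(3q)$. The scaled answers satisfy (A1). On every allocation of received bundles, their spread is at least
\[
\min\{\gamma_R,2\eps\}\cdot\frac{w_R}{3q}=m\cdot2^{-O(R^5)},
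\]
because $J=O(R^2)$ and $\log(1/\eps)=O(R^2)$. For small enough $c$, this is at least $m^{0.57}$. We have obtained a $(3,2^R)$-adversary, and Lemma~\ref{lem:transfer}(i) applies.
\end{proof}

\subsection{Clusters and Schedules}\label{sec:clusters}

We now begin the proof of Lemma~\ref{lem:seal}. Write
\[
w=w_k,\qquad \gamma=\gamma_{k-1},\qquad \delta=\gamma/q^3,\qquad \tau=6w\eps^{1-J}=6\eps^2w_{k-1}.
\]
A \emph{discrepancy} is either the symmetric difference of two members of $\cQ$ or the defect of three members of $\cQ$, with repetitions allowed. There are at most $2q^3$ discrepancies.

\paragraph{The Coloring}
The discrepancies of size at most $12\rho$ contain at most $24q^3\rho<m$ items in total. Fix an item $e$ that lies in none of them. For $S\in\cN(\cQ,4\rho)$, choose $Q\in\cQ$ within distance $4\rho$ of $S$, and set $\chi(S)=1$ if and only if $e\in Q$. Members chosen for bundles at distance at most $\rho$ differ in at most $9\rho$ items. So $\chi$ is well defined and takes the same value on such bundles. Members chosen for the bundles of an allocation have a defect of size at most $12\rho$, so exactly one of them contains $e$. Hence $\chi$ is a coloring.

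\paragraph{The Clusters}
Start with $D=\emptyset$. While some discrepancy has between $1$ and $\tau$ items outside $D$, add these items to $D$. Each discrepancy is added at most once, so $|D|\le2q^3\tau\le\rho$. Every added discrepancy is contained in $D$ and thus has size at most $\rho$. It follows that $e\notin D$.

Call the sets $Q\setminus D$ with $Q\in\cQ$ \emph{traces}. The \emph{cluster} of a trace $u$ consists of the bundles $S$ with $\dist(S\setminus D,u)\le\tau/3$. For such a bundle, let $d(S)=\dist(S\setminus D,u)$. Distinct traces are more than $\tau$ apart, so clusters are disjoint, and we identify each cluster with its trace. A cluster contains a member of $\cQ$ and has diameter at most
\begin{equation}\label{eq:diam}
3q^3\tau=18q^3\eps^2w_{k-1}\le w_{k-1}/2.
\end{equation}
Its \emph{range} is the smallest interval that contains its $g$-values. By the Lipschitz bound, every range has length at most $54q^4\eps^2<\eps$.

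A cluster is a \emph{leader} if its trace contains $e$, and a \emph{follower} otherwise. By~\eqref{eq:diam}, bundles in leaders have color $1$ and bundles in followers have color $-1$. The \emph{empty} cluster has trace $\emptyset$, and the \emph{full} cluster has trace $M\setminus D$.

\begin{lemma}\label{lem:triangle}
If the bundles of an allocation $(X_1,X_2,X_3)$ all lie in clusters, then their traces partition $M\setminus D$. Moreover, each of $d(X_1),d(X_2),d(X_3)$ is at most the sum of the other two.
\end{lemma}
\begin{proof}
The defect of the three corresponding members of $\cQ$ has at most $d(X_1)+d(X_2)+d(X_3)\le\tau$ items outside $D$. By the construction of $D$, it has none. So the traces and the sets $X_i\setminus D$ both partition $M\setminus D$. An item on which one of these sets differs from its trace is then also an item on which another one does.
\end{proof}

Three clusters whose traces partition $M\setminus D$ form a \emph{trio}, unless they are the full cluster and two copies of the empty cluster. A trio consists of one leader and two distinct followers. The full cluster belongs to no trio.

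\paragraph{Schedules}
We will let the value of a bundle change with its distance $d(S)$ from the trace. It helps to think of this distance as time. A \emph{schedule} gives each cluster $u$ a position $x_u(s)\in\mathbb R$ for $s=1,\dots,J$. The starting position $x_u(0)$ may be any point of the range of $u$. During \emph{step} $s$, which is the time interval $[s-1,s]$, each cluster moves linearly. The \emph{past} of $u$ at step $s$ is the set of its positions at times at most $s-1$, over all starting positions.

The bundles of an allocation may be at different times. Lemma~\ref{lem:triangle} will show that either all three are in the same step, or two are at almost the same time and the third lags behind. This motivates the next definition.

\begin{definition}[Safe Step]\label{def:step}
A step is \emph{safe} for a trio if the three positions have spread at least $\delta$ in each of the following situations.
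\begin{enumerate}
\item[(a)] The three members are at arbitrary times within the step.
\item[(b)] Two members are at a common time within the step, and the third is at any point of its past.
\end{enumerate}
\end{definition}

If a safe step is followed by a step in which nobody moves, then the latter is safe too. We will mainly use two other kinds of steps.

\begin{lemma}\label{lem:types}
A step is safe for a trio in each of the following cases.
\begin{enumerate}
\item[(I)] The interval traversed by the leader is at distance at least $\delta$ from the intervals traversed by the followers. Moreover, at each time, either the followers are at least $\delta$ apart or one of them is at distance at least $\delta$ from the leader's past.
\item[(II)] The followers do not move, and each is at distance at least $\delta$ from the other's past.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (I), the first condition covers (a), and it covers (b) when the lagging member is a follower. The second condition covers (b) when the leader lags. In case (II), every situation has one follower at its current position and the other at a point of its past.
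\end{proof}

\subsection{The Construction of a Safe Schedule}\label{sec:schedule}

\begin{lemma}\label{lem:schedule}
There is a schedule with the following properties.
\begin{enumerate}
\item[(1)] The empty cluster never moves up, and the full cluster never moves down.
\item[(2)] Up to time $J-1$, all positions lie in $[1-H,H-1]$. At time $J$, leaders are at $H$ and followers are at $-H$.
\item[(3)] Suppose that the bundles of an allocation lie in the clusters of a trio, and start these clusters at the $g$-values of the bundles. Then their positions at any three times in $[0,1]$ are $\delta$-safe.
\item[(4)] Steps $2,\dots,J$ are safe for every trio.
\end{enumerate}
\end{lemma}

The full cluster moves to $H-1$ in the first step and to $H$ in the last step. We ignore it for the rest of this subsection.

\paragraph{Bins and Groups}
Let $a=\gamma/(4q)$. Link two clusters if their ranges are at distance at most $a$, and call the connected components \emph{bins}. The ranges in one bin lie in an interval of length at most $q(a+\eps)<\gamma$. These intervals are more than $a$ apart for different bins.

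A \emph{group} is a union of consecutive bins. Its \emph{span} is the smallest interval that contains all positions its members have taken so far. We first arrange each bin on its own, and then merge neighboring groups. Each group will end in one of two states.
\begin{itemize}
\item A group is \emph{raised} if every follower is at least $\delta$ below all positions ever taken by the leaders of the group.
\item A group is \emph{lowered} if every nonempty follower is at least $\delta$ above all positions ever taken by the leaders of the group. In addition, the empty cluster, if present, must be at least $\delta$ above their current positions.
\end{itemize}
The exception for the empty cluster is needed for property (1).

\begin{lemma}\label{lem:bin}
A bin can be raised in four steps, while its span grows by at most $2\delta$ on each side. For trios inside the bin, the first step satisfies (3) and the other three are safe. The empty cluster never moves up.
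\end{lemma}
\begin{proof}
Let $[\ell,r]$ be the initial span. Call a cluster \emph{positive} if its range lies in $(0,\infty)$. The steps are as follows.
\begin{enumerate}
\item Positive clusters move to $r+\delta$, and all others move to $\ell-\delta$.
\item All leaders move to $r+\delta$.
\item The clusters at $\ell-\delta$ move to $\ell-2\delta$.
\item All followers move to $\ell-2\delta$.
\end{enumerate}
The bin is then raised. The empty cluster is a follower and is not positive, so it never moves up.

Consider a trio inside the bin. There is an allocation whose bundles lie in its clusters: add $D$ to one of the traces. The $g$-values of any such allocation have spread less than $\gamma$, so they are split. Since ranges are shorter than $\eps$, exactly one member $P$ of the trio is positive. In the first step, the value that is at least $\eps$ goes up and the other two go down. They therefore stay split, which gives (3).

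Let $F$ be the leader of the trio, and let $N$ be a member other than $P$ and $F$. The position of $N$ never exceeds $r$. During steps 2 and 3, $P$ is at $r+\delta$ and its past lies in $[\ell,\infty)$, while $N$ is at most $\ell-\delta$. In each situation of Definition~\ref{def:step}, at least one of $P$ and $N$ is at a time within the step. So their positions differ by at least $\delta$. The same argument applies to $F$ and $N$ in step 4. There $F$ is at $r+\delta$ with past in $[\ell-\delta,\infty)$, and $N$ is at $\ell-2\delta$.
\end{proof}

\paragraph{Parity Codes}
To merge two groups, many leaders must pass their followers in the same step. By Lemma~\ref{lem:types}(II), a leader can pass once the two followers of each of its trios have been sent to new extremes on opposite sides. Parity codes let us arrange this for all leaders in $K$ rounds.

Choose subsets $E_1,\dots,E_K$ of $M\setminus D$. The \emph{code} of a set $u$ is the vector $(|u\cap E_i|\bmod2)_{i=1}^K$. For uniformly random subsets, two distinct traces have the same code with probability $2^{-K}=q^{-2}$. We can therefore fix the subsets so that all traces have distinct codes.

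In a trio with leader $F$, the codes of the followers sum modulo $2$ to the code of $(M\setminus D)\setminus F$. The first coordinate in which they differ thus depends only on $F$. We call it the \emph{index} of $F$. A leader that lies in no trio gets index $1$.

Let $\prec_i$ order the followers lexicographically by their codes, reading the coordinates cyclically from coordinate $i$, and let $\prec_{K+1}$ equal $\prec_1$. The empty cluster comes first in every order. If a leader has index $j$, then all of $\prec_1,\dots,\prec_j$ order the followers of each of its trios in the same way, namely by coordinate $j$.

\begin{lemma}[Merging]\label{lem:merge}
Let $U$ be a raised group. Let $V$ be a lowered group, possibly with no members, whose span is at least $(q+1)\delta$ below that of $U$. In $4K+1$ steps, the group $U\cup V$ can be made raised, and it can also be made lowered. These steps are safe for all trios in $U\cup V$, the span grows by at most $(3K+1)q\delta$ on each side, and the empty cluster never moves up.
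\end{lemma}

\begin{proof}
A \emph{shelf} is a set of $q$ positions spaced $\delta$ apart. Let $\Gamma$ be the shelf whose top position is $\delta$ below the span of $U$. Let $[\ell,r]$ be the smallest interval that contains both spans and $\Gamma$. For $j\ge1$, define the shelves
\[
\Lo_j=\{\ell-i\delta:(j-1)q<i\le jq\},\qquad \Hi_j=\{r+i\delta:(j-1)q<i\le jq\}.
\]
Followers placed on a shelf in a given order occupy its lowest positions in that order. A leader placed on a shelf occupies its lowest position. If two followers are in the same order and at least $\delta$ apart at both ends of a step, then they are at least $\delta$ apart throughout the step.

\smallskip\noindent\emph{Raising the union.}
In the opening step, the leaders of $U$ move to $\Hi_{K+1}$, and each leader of $V$ with index $j$ moves to $\Lo_{3j-1}$. The followers move to $\Gamma$ in the order $\prec_1$, except that the empty cluster stays in place if it belongs to $V$.

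This step is of type (I). The leaders of $U$ move up and the leaders of $V$ move down, away from all followers. Each nonempty follower stays at least $\delta$ below the pasts of the leaders of $U$, and at least $\delta$ above the pasts of the leaders of $V$. Every trio has a nonempty follower. After the step, the followers are ordered by $\prec_1$ and are at least $\delta$ apart.

For $i=1,\dots,K$, round $i$ consists of four steps.
\begin{enumerate}
\item Followers whose $i$th coordinate is $0$ move to $\Lo_{3i-2}$, and the others move to $\Hi_i$. On each shelf they are placed in the order $\prec_i$.
\item The leaders on $\Lo_{3i-1}$ move to $\Hi_{K+1}$.
\item All followers move to $\Lo_{3i}$, in the order $\prec_i$.
\item The followers are rearranged on $\Lo_{3i}$ into the order $\prec_{i+1}$.
\end{enumerate}
In steps 1, 3, and 4, each leader is on $\Hi_{K+1}$ or on a shelf below all positions that the followers traverse. Steps 1 and 3 preserve the order $\prec_i$, so they are of type (I).

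Consider a trio in step 2. If its leader does not move, the step is of type (I). Otherwise the leader has index $i$, so one follower is on $\Lo_{3i-2}$ and the other is on $\Hi_i$. Before round $i$, no follower had reached either of these shelves or gone beyond it. Hence each of the two is at distance at least $\delta$ from the other's past, and the step is of type (II).

Consider a trio in step 4. If its leader is on $\Hi_{K+1}$, then the leader has never been below $\Lo_{3i-1}$. The followers on $\Lo_{3i}$ are thus at distance at least $\delta$ from its past. Otherwise the leader has index greater than $i$, and $\prec_i$ and $\prec_{i+1}$ order the two followers in the same way. In both cases the step is of type (I).

After round $K$, all followers are on $\Lo_{3K}$, and no leader has ever been below $\Lo_{3K-1}$. So the union is raised. The empty cluster has code zero and comes first in every order, so it never moved up.

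\smallskip\noindent\emph{Lowering the union.}
We exchange the roles of the two sides. In the opening step, the followers move as before. The leaders of $V$ move to $\Lo_{K+1}$, and each leader of $U$ with index $j$ moves to $\Hi_{3j-1}$. Round $i$ is as follows.
\begin{enumerate}
\item Followers whose $i$th coordinate is $0$ move to $\Lo_i$, and the others move to $\Hi_{3i-2}$, in the order $\prec_i$.
\item The leaders on $\Hi_{3i-1}$ move to $\Lo_{K+1}$.
\item All nonempty followers move to $\Hi_{3i}$, in the order $\prec_i$.
\item The nonempty followers are rearranged on $\Hi_{3i}$ into the order $\prec_{i+1}$.
\end{enumerate}
The empty cluster stays on $\Lo_i$ in steps 3 and 4. It remains the lowest follower, in agreement with every order, and it never moves up. The arguments for steps 1--3 are the same as before.

In step 4, a leader on $\Lo_{K+1}$ has never been above $\Hi_{3i-1}$. Each of its trios has a nonempty follower on $\Hi_{3i}$, at distance at least $\delta$ from its past. Every other leader has index greater than $i$, so the followers of its trios keep their order. Thus the step is of type (I). At the end, the nonempty followers are on $\Hi_{3K}$, the empty cluster (if present) is on $\Lo_K$, and the leaders are on $\Lo_{K+1}$. So the union is lowered.
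\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
Raise all bins simultaneously by Lemma~\ref{lem:bin}. A single bin can then be lowered by Lemma~\ref{lem:merge}, with $V$ having no members. To raise or lower a group of several bins, divide its bins into an upper half and a lower half. Recursively and in parallel, raise the upper half and lower the lower half, and then merge them. A group that finishes early waits without moving. In this way, we raise the group of all bins after at most $\log q+1$ levels of merging.

In total, a span grows on each side by at most
\[
2\delta+(\log q+1)(3K+1)q\delta\le a/4,
\]
since $a=q^2\delta/4$ and $q$ is large. Groups that have not yet been merged therefore have spans at least $a/2\ge(q+1)\delta$ apart, as Lemma~\ref{lem:merge} requires. For the same reason, a trio that is not inside a single current group has spread at least $\delta$ at all combinations of times so far. Trios inside a group are handled by Lemmas~\ref{lem:bin} and~\ref{lem:merge}.

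We have used at most $4+(\log q+1)(4K+1)=J-1$ steps, and we pad with idle steps if necessary. All positions so far are within $a/4<1$ of $[-b_{k-1},b_{k-1}]$, so they lie in $[1-H,H-1]$. In step $J$, the leaders move to $H$ and the followers move to $-H$. This step is of type (I), because the group of all bins is raised.
\end{proof}

\subsection{From the Schedule to the Sealed Function}\label{sec:realize}

\begin{proof}[Proof of Lemma~\ref{lem:seal}]
Define a continuous function $t:[0,\infty)\to[0,J]$ as follows. For $s=1,\dots,J$, it increases linearly from $s-1$ to $s$ on the interval
\[
[\,w\eps^{1-s},\ 2w\eps^{1-s}\,],
\]
and it is constant outside these intervals. Thus $t=0$ on $[0,w]$, $t(\tau/3)=J$, and $t$ has slope at most $1/w$.

Take the schedule of Lemma~\ref{lem:schedule}. For a bundle $S$ in a cluster $u$, set
\[
h(S)=x_u\bigl(t(d(S))\bigr),\qquad\text{with starting position }x_u(0)=g(S).
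\]
For every other $S\in\cN(\cQ,4\rho)$, set $h(S)=H\chi(S)$ and regard $S$ as being at time $J$. By property (2), every bundle at time $J$ has value $H\chi(S)$. Bundles in $\cN(\cQ,w)$ are at time $0$, so (S1) follows from~\eqref{eq:diam}. Property (2) also gives (S2).

\smallskip\noindent\emph{The Lipschitz bound.}
Bundles more than $w$ apart have values that differ by at most $2H\le2q$. Bundles $S,S'$ at distance at most $w$ have the same color. They cannot lie in different clusters, because traces are more than $\tau\ge2\tau/3+w$ apart. Their times differ by at most $\dist(S,S')/w$, and positions change at speed at most $2H$. If both lie in a cluster, their starting positions differ by at most $(3q/w_{k-1})\dist(S,S')\le(q/w)\dist(S,S')$. Altogether, $h$ is $(3q/w)$-Lipschitz.

\smallskip\noindent\emph{Safety.}
Consider an allocation in the domain of $h$. If some bundle $X$ is at time $J$, then $h(X)=H\chi(X)$. Another bundle has the opposite color, and by (S2) its value differs from $h(X)$ by at least $1$. We may therefore assume that all three bundles lie in clusters, so that Lemma~\ref{lem:triangle} applies.

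Suppose that the clusters are the full cluster and two copies of the empty cluster. The $g$-values are then within $\eps$ of $\eps,-\eps,-\eps$. Their spread is less than $\gamma$, so they are split. By property (1), the $h$-values are split as well.

Otherwise the clusters form a trio. Let $d_1\ge d_2\ge d_3$ be the three distances, so that $d_1\le d_2+d_3$. If $t(d_1)\le1$, then property (3) applies. So let $s=\lceil t(d_1)\rceil\ge2$. We have $d_1>w\eps^{1-s}$, and hence
\[
d_2>\tfrac12w\eps^{1-s}\ge2w\eps^{2-s}.
\]
The first two bundles are thus at times within step $s$. If the third is too, then the spread is at least $\delta$ by Definition~\ref{def:step}(a).

If it is not, then $d_1-d_2\le d_3<2w\eps^{2-s}$. Beyond $2w\eps^{2-s}$, the slope of $t$ is at most $\eps^{s-1}/w$. So $t(d_1)-t(d_2)\le2\eps$. Moving the second bundle to time $t(d_1)$ changes its value by at most $4H\eps\le\delta/2$, and puts us in the situation of Definition~\ref{def:step}(b). The spread is therefore at least $\delta/2\ge\gamma_k$. This proves (S3).
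\end{proof}

\section{Query Complexity for Any Fixed Number of Agents}\label{sec:general}

The argument above uses the fact that, when one bundle lags, the other two are almost synchronized. This fails for $n\ge4$. For general $n$, we use $\Theta(\log m)$ nested deformations, each of which withstands $\Theta(\log m)$ queries.

\begin{theorem}\label{thm:general}
Fix $n\ge3$. Every deterministic algorithm that computes an EF1 allocation for $n$ agents with a common doubly monotone valuation makes $\Omega(\log^2m)$ value or comparison queries in the worst case. This also holds for EF$\lfloor\sqrt m\rfloor$.
\end{theorem}

\begin{proof}
The notation in this proof is independent of Section~\ref{sec:three}. Let $\tau=m^{0.7}$ and $\rho_j=m^{0.6}(2n)^j$. Let $P$ be the largest integer such that $W=6(P-1)$ satisfies $2\rho_W\le\tau/n$. Then $P=\Theta(\log m)$. The adversary plays $P$ phases of $\lfloor0.1\log m\rfloor$ queries each. Let $\cQ_k$ be the family received in phases $1,\dots,k$.

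\smallskip\noindent\emph{Hidden items.}
Each phase starts with the candidate set $G=M$. A query $S$ replaces $G$ by the larger of $G\cap S$ and $G\setminus S$. At the end of the phase, $|G|\ge m^{0.9}$.

Here a \emph{discrepancy} is the symmetric difference or the intersection of two received bundles, or the defect of $n$ received bundles. After phase $k$, extend $D_{k-1}$ to $D_k$, where $D_0=\emptyset$. As before, we repeatedly add discrepancies that have between $1$ and $\tau$ items outside the current set. There are only polylogarithmically many discrepancies, so $|D_k|<m^{0.9}$. Fix an item $e_k\in G\setminus D_k$. For a query $S$ of phase $k$, whether $e_k\in S$ is already determined when $S$ is received.

Let $d_k(S)=\min_{Q\in\cQ_k}|(S\triangle Q)\setminus D_k|$, which is nonincreasing in $k$. If $d_k(S)\le\tau/n$, we say that $S$ is \emph{$k$-near}. In that case, $S$ is \emph{$k$-marked} if a minimizing $Q$ contains $e_k$. The construction of $D_k$ gives the following facts, as in Lemma~\ref{lem:triangle}.
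\begin{enumerate}
\item[(i)] Two $k$-near bundles at distance at most $\tau/n$ are both $k$-marked or both not. In particular, the choice of $Q$ does not matter.
\item[(ii)] Two disjoint bundles are not both $k$-marked.
\item[(iii)] If all bundles of an allocation are $k$-near, then one is $k$-marked, and each has $d_k$ at most the sum over the others.
\end{enumerate}

\smallskip\noindent\emph{The answers.}
Write $[x]_0^1=\min\{1,\max\{0,x\}\}$. For a received bundle $S$, define
\[
t(S)=\sum_{j=1}^W\left[\frac{d_{\lceil j/6\rceil}(S)}{\rho_j}-1\right]_0^1.
\]
If one term is positive, then all earlier terms equal $1$.

For $0\le j\le W$, let $E_j=\{\lfloor j/6\rfloor+1,\ \lfloor(j+3)/6\rfloor+1\}$. This sequence runs through $\{1\},\{1,2\},\{2\},\{2,3\},\dots$ and changes only at multiples of $3$. Set $s_j(S)=1$ if $S$ is $k$-marked for some $k\in E_j$, and $s_j(S)=-1$ otherwise. Let $f(S)$ be the value at $t(S)$ of the piecewise linear interpolation of $j\mapsto(j+1)s_j(S)$.

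Only the indices $j\in\{\lfloor t(S)\rfloor,\lceil t(S)\rceil\}$ are used. For these, $S$ is $k$-near for every $k\in E_j$. Indeed, if $j<W$, then term $j+1$ is less than $1$ and $\lceil(j+1)/6\rceil=\min E_j$. If $j=W$, then $E_j=\{P\}$ and $d_P(S)=0$. A bundle received in phase $k$ has $t(S)\le6(k-1)$. So its value involves only the first $k$ phases, and the adversary can compute it on arrival.

The function $t$ is $(1/\rho_0)$-Lipschitz, and the interpolation has slope at most $2W+1$. By (i), bundles at distance less than $\rho_0$ have the same signs at the indices that they both use. Also $|f|\le W+1$. Hence $f$ is $((2W+2)/\rho_0)$-Lipschitz.

\smallskip\noindent\emph{The spread.}
Consider an allocation of received bundles. Let $A$ be a bundle with the largest $t$, and write $t^*=t(A)$. Say that $S$ is \emph{switching} if $j-1<t(S)<j$ and $s_{j-1}(S)\ne s_j(S)$ for some $j$. We always have $|f(S)|\le t(S)+1$, with equality if $S$ is not switching.

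We claim that some non-switching bundle $B$ has $t(B)>t^*-1$. If $A$ is not switching, take $B=A$. Otherwise $A$ is switching at some $j$. Let $k=\lceil j/6\rceil$, so that $\rho_j<d_k(A)<2\rho_j$. By (iii), another bundle $B$ has $d_k(B)\ge\rho_j/n=2\rho_{j-1}$. Thus $j-1\le t(B)<j$. Switching at $j$ requires being marked for the unique index in $E_{j-1}\triangle E_j$. By (ii), $B$ is not switching.

Suppose that the spread is less than $1$. Since $|f(B)|=t(B)+1\ge1$, all values have the same nonzero sign. Moreover, every bundle $X$ has $t(X)>t^*-2$. So each $X$ uses an index $j_X\in(t^*-3,t^*+1)$ at which $s_{j_X}(X)$ is this common sign. These indices lie among four consecutive integers. The sets $E_{j_X}$ therefore have a common element, and their union has at most two elements. By (iii), some bundle has sign $1$. By (ii), at most two bundles do. As $n\ge3$, this is a contradiction.

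Multiplying the answers by $\rho_0/(2W+2)\ge m^{0.57}$ gives an $(n,T)$-adversary with $T=\Theta(\log^2m)$. Lemma~\ref{lem:transfer}(i) completes the proof.
\end{proof}

Applying Lemma~\ref{lem:transfer}(ii) to our two adversaries gives the result for monotone chores.

\begin{corollary}\label{cor:balanced}
Fix $n\ge3$, and let $n$ divide $m$. Suppose that the agents share a monotone cost function that admits a balanced envy-free allocation. Every deterministic algorithm that finds a balanced EF1 allocation on all such instances makes $\Omega(\log^2m)$ value or comparison queries in the worst case. For $n=3$, it makes $2^{\Omega((\log m)^{1/5})}$ queries.
\end{corollary}

\section{Conclusion and Open Problems}

We showed that deterministic polylogarithmic query complexity for EF1 does not extend to doubly monotone valuations, even for three identical agents. It also fails for three identical agents with monotone costs when the bundles must have equal size.

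Several questions remain open. For three agents, our lower bound is still smaller than every power of $m$, and a polynomial lower bound may hold. For $n\ge4$, we only rule out $o(\log^2m)$ queries, and a super-polylogarithmic bound would need a sealing procedure for allocations with more than two followers. Our adversaries rely on the algorithm being deterministic, so they say nothing about randomized algorithms. Finally, our results do not decide the question of Lin et al.~\cite{LLTZa,LLTZb} for monotone preferences without a constraint on bundle sizes.

\end{document}
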